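# Backward Continuation Can Fail in a Stackelberg Mean Field Game for Epidemic Control with Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dayanıklı model epidemic control as a Stackelberg mean field game in which a government pays for distancing guidelines and vaccination from a budget. They establish well-posedness of its forward-backward optimality system on short horizons, and suggest reaching longer horizons by solving short subintervals backward in time. We show that this recursion cannot work in general. We construct an instance with a unique Stackelberg equilibrium, along which the controls are interior and the Hamiltonian is strongly convex, but along which no decoupling field exists, however local or irregular. We also prove a lower bound for recursions that let the government re-optimize. For every re-optimization date and every small $\varepsilon>0$, there is an instance in which nearly optimal outcomes infect at most a fraction $\varepsilon$ of the population. In the same instance, every outcome that survives re-optimization costs at least $1/\varepsilon$ times the optimum, and it infects a fraction at least $1-\varepsilon$ unless it costs more than having everyone infected throughout. Both constructions use constant coefficients, permanent immunity, a fast and highly transmissible disease, and large penalties on changing the guidelines.

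## I. Introduction

People deciding how much to isolate during an epidemic take into account what the government has announced. A vaccination campaign planned for next month can therefore change the number of infections today. Stackelberg mean field games (MFGs) describe this interaction: a principal announces a policy, and a large population responds with a mean field Nash equilibrium (MFNE) [2].

Liu and Dayanıklı [1] add vaccination and a budget process to this framework. They describe the Stackelberg mean field equilibrium (SMFE) through a forward-backward ordinary differential equation (FBODE) system, and give an existence and uniqueness theorem for short horizons. For longer horizons they propose backward continuation, noting that it depends on the regularity of the decoupling fields [1, Sec. IV-A]. A similar patching is suggested in [3].

Continuation is a standard method for forward-backward systems [4], [5], [6], and there is good reason to expect it to work near an optimizer. In classical optimal control with a strictly convex Hamiltonian, an optimal trajectory has no interior conjugate point [7]. Briani and Cardaliaguet proved an analogue for potential MFGs: every proper tail of a minimizer is a nondegenerate, isolated solution [8, Prop. 4.2 and Thm. 4.3].

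We make three contributions. First, we show that this principle fails in the model of [1]: a unique and regular SMFE need not admit any decoupling field (Theorem III.1). Second, we show that one opportunity to re-optimize, however late, can raise the cost by an unbounded factor and move the attack rate from nearly zero to nearly one (Theorem III.3). Third, to prove these results we derive a fast-epidemic limit, with convergence of derivatives, in which current prevalence depends only on future vaccination (Appendix A).

The closest earlier work concerns recursive contracts. Carrying the multiplier of a forward-looking constraint as a state is the method of Marcet and Marimon [9]. It is known to fail in nonconvex problems because of duality gaps; see Shen, Kübler and Zhou [10] and the references there. Our first result differs in that the obstruction is local. It affects the first-order system in every neighborhood of the optimum, and it occurs in a given epidemic model with convex quadratic costs. Time inconsistency is also classical [11], and Moser and Yared [12] study it for lockdowns that affect investment. Our lower bound instead uses the effect of expected vaccination on distancing, studied in [13], [14]. An inverse relation between prevalence and the cost of infection appears in [15], in a model without a principal.

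Section II recalls the model and defines our instances. Section III presents the results, Section IV explains their algorithmic meaning, and Section V concludes. The detailed estimates are in the appendices.

## II. Model Formulation

We use the model of [1] with permanent immunity ($\eta=0$ in that paper).

### A. Minor Agent's Game

A policy is a measurable map $\theta=(\lambda^S,\lambda^I,\lambda^R,v):[0,T]\to[0,1]^3\times[0,V]$. It consists of distancing guidelines and a vaccination rate. An agent in state $e\in\{S,I,R\}$ chooses a socialization level $\alpha\in[0,1]$ and pays $(\lambda^e-\alpha)^2+c_I\mathbf 1_{e=I}$ per unit time. She moves from $S$ to $I$ at rate $\beta\alpha Z$, from $S$ to $R$ at rate $v$, and from $I$ to $R$ at rate $\gamma$. Here $Z$ is the total socialization of infected agents.

Infected and recovered agents follow their guidelines, so $Z=\lambda^Ip^I$. By dynamic programming, the MFNEs correspond to the densities $p$ and value functions $u$ that solve

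$$
\begin{aligned}
&\dot p^S=-\beta\hat\alpha Zp^S-vp^S,\qquad \dot p^I=\beta\hat\alpha Zp^S-\gamma p^I,\qquad \dot p^R=\gamma p^I+vp^S,\\
&\dot u^S=\beta\hat\alpha Z(u^S-u^I)+v(u^S-u^R)-(\lambda^S-\hat\alpha)^2,\\
&\dot u^I=\gamma(u^I-u^R)-c_I,\qquad \dot u^R=0,\qquad
\hat\alpha=\big(\lambda^S-\tfrac{\beta}{2}Z(u^I-u^S)\big)_+,
\end{aligned}\tag{1}
$$

with $p_0=\pi_0$ and $u_T=0$. We have $u^R=0$ and $0\le u^S\le u^I$, because $u^I$ decreases in time and a susceptible agent can follow her guideline. Thus only the constraint $\alpha\ge0$ can bind.

Every policy has an MFNE. Indeed, the map sending $p^I$ to the infected density generated by the best response is continuous with equi-Lipschitz range, so Schauder's theorem applies. We call a policy together with one of its MFNEs an *outcome*. Its *attack rate* $\mathcal A=1-p^S_T-\int_0^Tvp^S\,dt$ is the fraction ever infected.

### B. Stackelberg Mean Field Game with Budget Process

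The principal's budget starts at $B_0=b_0$. Its dynamics and her cost are

$$
\begin{aligned}
\dot B&=b:=-\sum_e m^e(1-\lambda^e)p^e-m^vvp^S,\qquad
J_G=\int_0^T\ell\,dt+K^b\min\{0,B_T\}^2,\\
\ell&:=K^p(p^I)^2+\tfrac12\sum_eK^e(\lambda^e-\bar\lambda^e)^2+\tfrac12K^v(v-\bar v)^2 .
\end{aligned}
$$

The *remaining cost* at time $t$ is $J_G$ with the integral restricted to $[t,T]$. On long horizons a policy might have several MFNEs, so we use a definition that is independent of any selection rule.

**Definition II.1.** An *SMFE* is a policy that has a unique MFNE and minimizes $J_G$ among all outcomes.

Let $f_p,f_u$ be the right-hand sides of (1) with the positive part omitted. The Hamiltonian $\mathcal H=\ell+\varphi\cdot f_p+\psi\cdot f_u+\chi b$ is quadratic in $\theta$. The FBODE of [1, Thm. III.1] is

$$
\begin{gathered}
(\dot p,\dot u,\dot B)=(f_p,f_u,b),\qquad(\dot\varphi,\dot\psi,\dot\chi)=-\partial_{(p,u,B)}\mathcal H,\qquad\partial_\theta\mathcal H=0,\\
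u_T=\varphi_T=0,\qquad\chi_T=2K^b\min\{0,B_T\}.
\end{gathered}\tag{2}
$$

Its forward variables are $X=(p,B,\psi)$, with $X_0=(\pi_0,b_0,0)$. Its backward variables are $Y=(u,\varphi,\chi)$. A solution of (2) on $[t,T]$ is *regular* if $\theta$ and $\hat\alpha$ are continuous with interior values and $\partial^2_{\theta\theta}\mathcal H$ is positive definite along it.

**Definition II.2.** A *decoupling field along* a solution $(X^*,Y^*)$ is a function $F$ with the following property for some $\varepsilon>0$. For each $t\in[0,T]$, every regular solution on $[t,T]$ that stays within $\varepsilon$ of $(X^*,Y^*)$ satisfies $Y_t=F(t,X_t)$.

No continuity of $F$ is required.

**Definition II.3.** An outcome is *$\nu$-credible at $\tau$* if no policy on $[\tau,T]$ that has a unique MFNE from $(p_\tau,B_\tau)$ lowers the remaining cost by more than $\nu$.

### C. A Family of Fast Epidemics

Choose the time unit so that $T=1$, and fix any $V\ge4$. Our instances depend on $U\in(0,\frac12]$, $k\in(0,1]$, $\bar v\in(0,V)$, $b_0\in\{1,3\}$ and a large number $n$:

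$$
\begin{gathered}
\beta=4n^3,\quad\gamma=n^2,\quad c_I=Un^2/4,\quad\pi_0=(1-2n^{-3},\,2n^{-3},\,0),\\
K^p=kn^6/4,\quad K^e=4n^{16},\quad\bar\lambda^e=\tfrac12,\quad m^e=2,\quad K^v=m^v=1,\quad K^b=6 .
\end{gathered}\tag{3}
$$

Write $2\lambda^e=1+n^{-8}\xi^e$ and identify $\theta$ with $\omega=(v,\xi)$. Set

$$\sigma=2\lambda^S,\quad\iota=2\lambda^I,\quad a=2\hat\alpha,\quad S=p^S,\quad y=\frac{2}{n^3p^I},\quad w=4u^S,\quad D=4(u^I-u^S).$$

Then $y_0=1$, $w_1=0$, and the model becomes

$$
\begin{gathered}
\dot S=-(v+2\iota a/y)S,\qquad\dot y=(n^2-n^3\iota aS)y,\qquad-\dot w=\sigma^2-a^2-vw,\\
a=(\sigma-\iota D/y)_+,\qquad D=U(1-e^{-n^2(1-t)})-w,\qquad\dot B=-1-vS+n^{-8}\xi\cdot p,\\
J_G=\int_0^1\Big[\tfrac12(v-\bar v)^2+\tfrac12|\xi|^2+ky^{-2}\Big]dt+6\min\{0,B_1\}^2 .
\end{gathered}\tag{4}
$$

Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken over the time interval under consideration.

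## III. Main Theoretical Results

We first describe the mechanism informally. For a vaccination path $v$, put

$$x_t=\int_0^tv_s\,ds,\qquad W_t[v]=\int_t^1\exp\Big(-\int_t^sv\Big)ds .$$

In the units of (4), $W_t$ is the cost of isolating until vaccination or the horizon, and $U$ is approximately the cost of an infection. If $W<U$ and $n$ is large, susceptible agents isolate almost completely and $y\approx U-W[v]$. When $b_0=1$, the principal's cost then approaches

$$J_k(v)=\tfrac12\|v-\bar v\|_2^2+g(x_1)+k\int_0^1\frac{dt}{(U-W_t[v])^2},\qquad g(x)=6(1-e^{-x})^2,$$

where the integrand is $+\infty$ if $W_t\ge U$.

Each $W_t$ is convex in $v$, so only the budget term $g$ is nonconvex. In our example, the cost of early infections supplies enough convexity at the optimum to offset it. In a tail problem, those early infections are represented only by the linear term $-\psi_t\cdot u_t$, and their convexity is lost.

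**Theorem III.1.** *In (3), let $U=\frac12$, $\bar v=\frac{13}4$ and $b_0=1$. For every sufficiently small $k>0$ and all $n\ge n_0(k,V)$, the following hold.*

*(a) There is a unique SMFE, and its outcome is the only minimizer of $J_G$.*

*(b) The SMFE and its adjoint variables form a regular solution $(X^*,Y^*)$ of (2) on $[0,1]$, with $X_0^*=(\pi_0,b_0,0)$.*

*(c) For every $\varepsilon>0$, there are $t\in(\frac14,\frac13)$ and a regular solution $(X,Y)$ on $[t,1]$, uniformly within $\varepsilon$ of $(X^*,Y^*)$, such that $X_t=X^*_t$ and $Y_t\ne Y^*_t$.*

*In particular, there is no decoupling field along the SMFE.*

The proof, given in Appendix B, transfers the following properties of $J_k$ to finite $n$.

**Lemma III.2.** *Let $U=\frac12$ and $\bar v=\frac{13}4$. For small $k>0$, the functional $J_k$ has a unique minimizer $v^k$ among $[0,V]$-valued paths. It takes values in $[\frac12,3]$, satisfies $\max_tW_t[v^k]<U$, and has $J_k''(v^k)\ge\frac1{10}$ on $L^2$.*

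*Moreover, there are numbers $q_t\ge0$ such that $v^k|_{[t,1]}$ is a critical point of*

$$L^k_t(v)=\int_t^1\Big[\tfrac12(v_s-\bar v)^2+\frac k{(U-W_s[v])^2}\Big]ds+g\Big(x^k_t+\int_t^1v\Big)+q_tW_t[v].$$

*At this point, the Hessian of $L^k_{1/3}$ is coercive. The Hessian of $L^k_{1/4}$ is negative in some direction $h$ with $\int h=1$.*

*Proof.* We use $g'(\log4)=\frac94$ and $g''\ge g''(\log4)=-\frac32$. Set

$$v^\circ_t=\frac2{1+t},\qquad f_t=v^\circ_t-1 .$$

Then $x^\circ_1=\log4$ and $U-W_t[v^\circ]=t^2/2$. For $h\in L^2$, write

$$z_t=\int_0^th,\qquad\zeta=z_1,\qquad\vartheta=\int_0^1hf=\int_0^1\frac{2z_t}{(1+t)^2}\,dt .$$

**Step 1. The constrained problem.** Let $J_0$ denote $J_k$ without its last term. We show that $v^\circ$ uniquely minimizes $J_0$ subject to $W_0\le\frac12$.

Let $v=v^\circ+h$ satisfy the constraint, with $h\neq0$. The inequality $e^{-z}\ge1-z$ gives $\vartheta\ge0$. We have

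$$J_0(v)-J_0(v^\circ)=\tfrac12\|h\|_2^2+\vartheta-G(\zeta),\qquad G(\zeta)=g(\log4)+\tfrac94\zeta-g(\log4+\zeta).$$

This is positive if $\zeta=0$, so assume $\zeta\ne0$. The bound on $g''$ gives $G(\zeta)-\frac12\zeta^2\le\frac14\zeta^2$. For $\zeta>0$, put $s=1-e^{-\zeta}$. Then $G'=\frac32s+\frac34s^2$ and $\zeta\ge s+\frac{s^2}2+\frac{s^3}3+\frac{s^4}4$, so

$$G'(\zeta)-\zeta\le\Big(\frac s2-\frac{s^3}3\Big)+\frac{s^2-s^4}4\le\frac1{3\sqrt2}+\frac1{16}<0.3 .$$

Thus we also have $G(\zeta)-\frac12\zeta^2\le0.3\,\zeta$ for $\zeta>0$.

The function $f$ has mean $\bar f=2\log2-1>0.38$ and variance $\varsigma=2-4\log^22<0.08$. By Bessel's inequality,

$$\tfrac12\|h\|_2^2+\vartheta-\tfrac12\zeta^2\ge M:=\vartheta+\frac{(\vartheta-\bar f\zeta)^2}{2\varsigma}.$$

Minimize $M$ over $\vartheta\ge0$. If $\bar f\zeta\le\varsigma$, then $M\ge\bar f^2\zeta^2/(2\varsigma)>\frac14\zeta^2$. Otherwise $M\ge\bar f\zeta-\varsigma/2>\bar f\zeta/2$. In that case $M>\frac14\zeta^2$ for $\zeta\le\frac12$, and $M>0.38\zeta-0.04\ge0.3\zeta$ for $\zeta\ge\frac12$. Hence $J_0(v)>J_0(v^\circ)$.

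**Step 2. The multiplier.** By Fatou's lemma $J_k$ is weakly lower semicontinuous, so it has minimizers. Since $W_t$ is Lipschitz in $t$, finite cost forces $\max W<U$. Testing with $v^\circ$ plus a small positive constant gives $\limsup_{k\to0}\min J_k\le J_0(v^\circ)$. By Step 1, all minimizers converge weakly to $v^\circ$. Their quadratic costs converge too, so the convergence is strong in $L^2$.

The gradient of $W_t$ is $s\mapsto-e^{x_t-x_s}W_s\mathbf 1_{s>t}$. A minimizer $v$ is therefore the pointwise projection onto $[0,V]$ of

$$\bar v-g'(x_1)+q_sW_s,\qquad\text{where}\quad q_s=e^{-x_s}\int_0^se^{x_t}\mu(dt),\quad\mu(dt)=\frac{2k\,dt}{(U-W_t)^3}.\tag{5}$$

As $k\to0$, we have $\mu([s,1])\to0$ for each $s>0$. If $\int e^x\,d\mu\to M_0\in[0,\infty]$ along a subsequence, then $v^\circ=1+f$ is the projection of $1+M_0f/2$. Hence $M_0=2$.

It follows that $\mu$ converges weakly to a point mass of size $2$ at $0$, and that $q_s\to2/(1+s)^2$ for $s>0$. Also $1-o(1)\le v\le2+o(1)$ uniformly. Thus the projection is inactive, and (5) shows that $v$ is critical for $J_k$ and for each $L^k_t$.

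**Step 3. Uniqueness and coercivity.** Let $v$ be a minimizer, and let $\tilde v=v+h$ satisfy $\max W[\tilde v]<U$. Put $\Delta_t=W_t[\tilde v]-W_t[v]$, and let $\tilde\mu$ be the measure in (5) for $\tilde v$. Convexity of $W_t$ gives

$$
\begin{aligned}
\langle\nabla J_k(\tilde v)-\nabla J_k(v),h\rangle&\ge\|h\|_2^2-\tfrac32\zeta^2+\int\Delta\,d(\tilde\mu-\mu)\\
&\ge\|h\|_2^2-\tfrac32\zeta^2+\int\frac{\Delta_t^2}{U-W_t[\tilde v]}\,\mu(dt).
\end{aligned}\tag{6}
$$

We have $W_0'[v^\circ]h=-\vartheta/2$, and $\nabla W_t[v]$ is $L^2$-continuous in $(t,v)$. So there is $\rho_0>0$, independent of $k$, with the following property. If $t\le\rho_0$ and $v,\tilde v$ lie within $\rho_0$ of $v^\circ$, then

$$U-W_t[\tilde v]\le\tfrac1{84},\qquad|\Delta_t+\vartheta/2|\le\tfrac1{84}\|h\|_2 .$$

For small $k$ we have $\mu([0,\rho_0])\ge1$. The last integral in (6) is then at least $\frac{21}2\vartheta^2-\frac1{84}\|h\|_2^2$.

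Since $\|1-f\|_2^2=6-8\log2<\frac12$, we have $|\zeta|\le\|h\|_2/\sqrt2+|\vartheta|$. This gives $\frac32\zeta^2\le\frac78\|h\|_2^2+\frac{21}2\vartheta^2$. Therefore (6) is at least $\frac1{10}\|h\|_2^2$. Taking $\tilde v$ to be another minimizer proves uniqueness, and letting $\tilde v\to v$ proves coercivity.

**Step 4. The tails.** Fix $t\in(0,1)$ and now let $z_s=\int_t^sh$. As $k\to0$, the Hessian of $L^k_t$ at $v^k$ converges in operator norm to

$$Q_t(h)=\int_t^1\Big[\dot z_s^2+\frac{2z_s^2}{(1+s)^2}\Big]ds-\tfrac32z_1^2 .$$

For given $z_1$, the integral is minimized by a multiple of $(1+s)^2-(1+t)^3/(1+s)$. Its minimum is

$$\frac{16+(1+t)^3}{16-2(1+t)^3}\,z_1^2 .$$

The coefficient increases in $t$ and equals $\frac32$ at $t=2^{1/3}-1\in(\frac14,\frac13)$. Thus $Q_{1/3}$ is coercive, and $Q_{1/4}$ has a negative direction with $z_1=1$. ∎

One could avoid carrying $\psi$ by treating the last subinterval as a new Stackelberg game. The next theorem bounds the resulting loss from below. Note that $K^pT$ is the infection cost when the whole population is infected at all times.

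**Theorem III.3.** *For every $\tau\in(0,1)$ there are $\nu>0$ and parameters $U,k,\bar v$ in (3), with $b_0=3$, such that the following hold for each $\varepsilon\in(0,\frac12)$ and all sufficiently large $n$.*

*(a) The constant policy $(\bar\lambda,V)$ has a unique MFNE, with cost $J^\circ>0$. Every outcome with $J_G\le J^\circ/\varepsilon$ has $\mathcal A\le\varepsilon$.*

*(b) There exist outcomes that are $\nu$-credible at $\tau$ and satisfy $J_G\le K^pT$. All of them have $\mathcal A\ge1-\varepsilon$.*

*(c) Every outcome that is $\nu$-credible at $\tau$ has $J_G>J^\circ/\varepsilon$.*

In this instance the budget never binds. Agents are willing to isolate at time $0$ only if they expect almost maximal vaccination until the end. By time $\tau$ the remaining wait is shorter, and the principal prefers to slow the campaign. Agents who foresee this do not isolate enough to prevent a mass outbreak. The proof is in Appendix C.

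## IV. Consequences for Numerical Continuation

Consider a backward continuation near a solution of (2), on any finite partition. Suppose each step is locally uniquely solvable from every starting time in its subinterval, which is what a short-horizon contraction argument provides. By backward induction, nearby solutions on $[t,T]$ are then determined by $X_t$, so a decoupling field exists. Theorem III.1 shows that no partition, however fine, has this property along its SMFE. An accurate initial guess does not remove the obstruction, since it occurs in every neighborhood of the equilibrium.

If instead the last subinterval $[\tau,T]$ is solved for its own SMFE, the resulting outcome is $0$-credible at $\tau$. Theorem III.3 then applies, whatever is done on the earlier subintervals.

## V. Conclusions and Future Directions

The short-horizon theory of [1] cannot in general be extended by backward continuation, even when the SMFE is unique, interior, and has a strongly convex Hamiltonian. Dropping the principal's commitment at a single date admits no approximation guarantee that is uniform in the parameters.

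Our instances are asymptotic. We do not give numerical thresholds for $k$ and $n$, and we make no claim about the parameters used in the experiments of [1]. We also do not exclude additional, nonoptimal solutions of (2) on $[0,1]$.

Two questions remain. The first is whether continuation with the promised value $u$ as a state, in place of $\psi$, always works near a regular SMFE. The second is whether the failure in Theorem III.1 can occur with a slack budget. In our limit problem it cannot, since all tail functionals are then strongly convex.

## References

[1] H. Liu and G. Dayanıklı, "Epidemic control using Stackelberg mean field game with budget constraint," arXiv:2609.19641, 2026.

[2] A. Aurell, R. Carmona, G. Dayanıklı, and M. Laurière, "Optimal incentives to mitigate epidemics: a Stackelberg mean field game approach," *SIAM J. Control Optim.*, vol. 60, 2022.

[3] H. Liu, J. Yang, S. L. Larsen, P. P. Martinez, and G. Dayanıklı, "Incorporating authority perception, economic status, and behavioral response in infectious disease control," arXiv:2512.23188, 2025.

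[4] F. Delarue, "On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case," *Stochastic Process. Appl.*, vol. 99, 2002.

[5] J. Ma, Z. Wu, D. Zhang, and J. Zhang, "On well-posedness of forward-backward SDEs: a unified approach," *Ann. Appl. Probab.*, vol. 25, 2015.

[6] J.-F. Chassagneux, D. Crisan, and F. Delarue, "Numerical method for FBSDEs of McKean–Vlasov type," *Ann. Appl. Probab.*, vol. 29, 2019.

[7] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[8] A. Briani and P. Cardaliaguet, "Stable solutions in potential mean field game systems," *NoDEA*, vol. 25, 2018; arXiv:1612.01877.

[9] A. Marcet and R. Marimon, "Recursive contracts," *Econometrica*, vol. 87, 2019.

[10] C. Shen, F. Kübler, and Z. Zhou, "Recursive contracts in non-convex environments," arXiv:2511.20303.

[11] F. E. Kydland and E. C. Prescott, "Rules rather than discretion: the inconsistency of optimal plans," *J. Polit. Econ.*, vol. 85, 1977.

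[12] C. Moser and P. Yared, "Pandemic lockdown: the role of government commitment," NBER Working Paper 27062, 2020.

[13] M. Makris and F. Toxvaerd, "Great expectations: social distancing in anticipation of pharmaceutical innovations," Cambridge Working Papers in Economics 2097, 2020.

[14] S. K. Schnyder, J. J. Molina, R. Yamamoto, and M. S. Turner, "Rational social distancing in epidemics with uncertain vaccination timing," *PLoS ONE*, 2023; arXiv:2305.13618.

[15] S. K. Schnyder, J. J. Molina, R. Yamamoto, and M. S. Turner, "Nash epidemics," arXiv:2407.04366, 2024.

[16] C. J. Earle and R. S. Hamilton, "A fixed point theorem for holomorphic mappings," *Proc. Sympos. Pure Math.*, vol. 16, 1970.

[17] M. A. Krasnosel'skii, *Topological Methods in the Theory of Nonlinear Integral Equations*. Pergamon, 1964.

## Appendix A. Estimates for the Minor Agents

Fix $\delta\in(0,1)$. Positive constants $c,C$ may depend on $U,V,\delta$, but not on $n$ or $k$. All statements are for large $n$, and $o(1)$ is uniform over the data in question. Put

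$$\kappa_t=\min\{1,\;n^2(1-t)+1/n\},\qquad\text{so that}\qquad\int_{1-s}^1\kappa_t^{-2}dt\le s+1/n .$$

Considering bounded and large values of $n^2(1-t)$ separately shows that

$$w_t\le\min\{U-\delta,\,4(1-t)\}\ \Longrightarrow\ U(1-e^{-n^2(1-t)})-w_t\ge c\min\{1,n^2(1-t)\}.\tag{7}$$

Every outcome satisfies $0\le w,D\le U$, $w_t\le4(1-t)$ and $y\ge2n^{-3}$.

**Lemma A.1.** *Consider an outcome on $[t_0,1]$ with $\|\xi\|_2\le n^3$, and let $a^0=(1-D/y)_+$. Then $|a-a^0|+|\iota a-a^0|\le Cn^{-8}|\xi|$, and*

$$\dot y=-n^3S(y-D)_++n^2y+jy,\qquad|j|\le Cn^{-5}|\xi|,\qquad\|j\|_1\le Cn^{-2}.\tag{8}$$

*Moreover:*

1. *If $y_{t_0}\le2$, then $\int aS\le C/n$.*
2. *If $y_{t_0}\le2$ and $S_t\ge\delta$, then $y\le\max\{1,y_{t_0}\}+o(1)$ on $[t_0,t]$.*
3. *If $D\ge D_*>0$ on $[t-\delta,t]\subset[t_0,1]$, then $y_t\ge D_*-o(1)$.*
4. *If $w\le U-\delta$ on $[t,1]$ and $y_t\ge\delta$, then $y\ge c\kappa$ on $[t,1]$.*

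*Proof.* The first bound is immediate if $|\iota-1|\ge\frac12$. Otherwise, either $D/y\ge4$ and $a=a^0=0$, or $D/y<4$ and we use the Lipschitz property of the positive part. Equation (8) follows.

For item 1, integrate $\dot y/y$ to get $n^3\int\iota aS\le n^2+3\log n$. For item 2, note that $D\le\frac12$, so $\dot y/y\le|j|$ whenever $y\ge1$.

For item 3, we have $\dot y/y=n^2+j$ whenever $y\le D_*$. Hence $y$ reaches $D_*$ within time $O(n^{-2}\log n)$ and then stays above $D_*e^{-\|j\|_1}$.

For item 4, the function $\tilde y=y\exp(\int_t^\cdot|j|)$ is a supersolution of $\dot{\tilde y}=-n^3(\tilde y-D)_+$. By (7), $c\kappa$ is a subsolution for small $c$. Indeed, $c\kappa\le D$ where $\kappa=1$, and elsewhere $c\kappa-D\le c/n$ and $c\dot\kappa=-cn^2$. Comparison finishes the proof. ∎

**Lemma A.2.** *Fix $k$. Consider outcomes on $[0,1]$ with $n\to\infty$, bounded costs, and $v\rightharpoonup v^\infty$ in $L^2$. Then $\mathcal A\to0$, $S\to\exp(-\int_0^\cdot v^\infty)$ uniformly, $W[v^\infty]\le U$, and*

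$$\liminf\int y^{-2}\ge\int(U-W[v^\infty])^{-2}.$$

*Proof.* Bounded cost bounds $\|\xi\|_2$ and $\|1/y\|_2$. By Lemma A.1(1), the total incidence satisfies $\int2\iota aS/y\le4\|aS\|_2\|1/y\|_2\to0$. This gives the first two claims. Thus $S$ is bounded below, so $a,a^0\to0$ in $L^2$ and $w\to W[v^\infty]$ uniformly. Finally, $D/y\ge1-a^0$, and Fatou's lemma applies. ∎

The next lemma concerns the *unclipped system*, which is (4) with $a=\sigma-\iota D/y$. We allow complex controls, so that Cauchy's estimates will give convergence of derivatives. Obtaining a contraction from a holomorphic bound is in the spirit of [16].

Given $\omega$, initial data at $t_0$, and a residual $r\in L^1([t_0,1];\mathbb C^3)$, solve successively the linear equations

$$\dot S=-(v+r_1)S,\qquad-\dot w=1-vw+r_2,\quad w_1=0,\qquad\dot y=-n^3S(y-D)+n^2y+r_3 .\tag{9}$$

Define $D$ and $B$ as in (4), with $p^I=2/(n^3y)$ and $p^R=1-S-p^I$. With $a=\sigma-\iota D/y$, set

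$$\mathcal T(r,\omega)=\big(2\iota a/y,\ \ \sigma^2-1-a^2,\ \ n^3S(y-D-\iota ay)\big).$$

Fixed points of $\mathcal T(\cdot,\omega)$ are exactly the residuals of solutions of the unclipped system. We use the norm

$$\|r\|_*=\max\{n^{1/2}\|r_1\|_1,\;n^{3/2}\|r_2\|_1,\;n^{3/2}\|r_3\|_1\}.$$

**Lemma A.3.** *There is $\rho>0$ with the following property. Suppose that $t_0\le1-\delta$, that $v^0$ is $[0,V]$-valued, and that*

$$W[v^0]\le U-\delta\ \text{ on }[t_0,1],\qquad\delta\le S_{t_0}\le1,\qquad U-W_{t_0}[v^0]-\rho\le y_{t_0}\le2 .\tag{10}$$

*Let $\mathcal O$ be the set of complex $\omega$ with $\|v-v^0\|_1<\rho$ and $\|\xi\|_2<1$. For $\omega\in\mathcal O$, the map $\mathcal T(\cdot,\omega)$ is a $\frac12$-contraction of $\{\|r\|_*\le\frac12\}$. Its fixed point is holomorphic in $\omega$ and has norm $o(1)$.*

*Uniformly for $\omega\in\mathcal O$ and $\|r\|_*<1$, the solution of (9) satisfies*

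$$
\begin{gathered}
S_t=S_{t_0}e^{-\int_{t_0}^tv}+o(1),\qquad w=W[v]+o(1),\qquad\int y^{-2}=\int(U-W[v])^{-2}+o(1),\\
B_t=B_{t_0}-(t-t_0)-S_{t_0}\big(1-e^{-\int_{t_0}^tv}\big)+o(1).
\end{gathered}\tag{11}
$$

*Proof.* The constants below are independent of small $\rho$, and $n$ is taken large after $\rho$ is fixed.

**Step 1. A formula for $y-D$.** Solving the first two equations in (9) gives the first two claims in (11), together with

$$|w_t-W_t[v^0]|\le C\rho(1-t)+Cn^{-3/2}.\tag{12}$$

Put $d=y-D$ and $A=n^3S-n^2$. Then

$$\dot d=-Ad+n^2(U-w)+\dot w+r_3 .\tag{13}$$

We have $cn^3\le\operatorname{Re}A\le Cn^3$ and $|\operatorname{Im}A|\le C\rho n^3$. Hence $\Gamma_{ts}=\exp(-\int_s^tA)$ satisfies

$$e^{-Cn^3(t-s)}\le|\Gamma_{ts}|\le e^{-cn^3(t-s)},\qquad\big|\Gamma_{ts}-|\Gamma_{ts}|\big|\le C\rho\,e^{-cn^3(t-s)}.$$

Write $d=d^1+d^2+d^3$, where $d^1_t=\Gamma_{tt_0}d_{t_0}$ and

$$d^2_t=\int_{t_0}^t\Gamma_{ts}\big[n^2(U-w)-1+v^0w\big]ds,\qquad d^3_t=\int_{t_0}^t\Gamma_{ts}\big[(v-v^0)w-r_2+r_3\big]ds .$$

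By (10), $|d_{t_0}|\le C$ and $\operatorname{Re}d_{t_0}\ge-C\rho$. The bracket in $d^2$ has real part at least $cn^2$ and modulus at most $Cn^2$. Therefore

$$
\begin{aligned}
&|d^1_t|\le Ce^{-cn^3(t-t_0)},&&\operatorname{Re}d^1_t\ge-C\rho\,e^{-cn^3(t-t_0)},\\
&|d^2_t|\le C/n,&&\operatorname{Re}d^2_t\ge\tfrac cn\big(1-e^{-Cn^3(t-t_0)}\big)-\tfrac{C\rho}n,\\
&|d^3_t|\le C\rho(1-t)+Cn^{-3/2},&&\|d^3\|_2\le Cn^{-3/2}.
\end{aligned}
$$

The last line uses $|w_s|\le C(1-s)+Cn^{-3/2}$, the bound $(t-s)|\Gamma_{ts}|\le Cn^{-3}$, and Young's convolution inequality.

**Step 2. Bounds on $y$.** Apply (7) to $W[v^0]$, and add (12) and the preceding bounds. Treating $t\le1-\delta/2$ and $t>1-\delta/2$ separately gives $\operatorname{Re}y\ge c\kappa$ for small $\rho$. We also have $|d|\le C$, $\|d\|_2\le C/n$, and $|d|\le C/n$ wherever $\kappa<1$. Consequently,

$$|y|+|D/y|\le C,\qquad|1/y|\le Cn,\qquad\|1/y\|_2\le C,\qquad\|d/y\|_2\le C/n .$$

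For fixed $s>0$, the difference $y-(U-W[v])$ tends to zero in $L^2(t_0,1-s)$. The contribution of $[1-s,1]$ to either integral in (11) is at most $C(s+1/n)$. This proves the third claim in (11). The budget formula follows because $p$ is bounded.

**Step 3. Contraction.** Since $a=d/y+n^{-8}(\xi^S-\xi^ID/y)$, we have $\|a\|_2\le C/n$. Also $\mathcal T_3=n^3S[(1-\iota\sigma)y-(1-\iota^2)D]$. The components of $\mathcal T$ therefore have $L^1$ norms $O(n^{-1})$, $O(n^{-2})$ and $O(n^{-5})$. Hence $\|\mathcal T\|_*\le Cn^{-1/2}$.

The map $\mathcal T$ is holomorphic on $\{\|r\|_*<1\}\times\mathcal O$. By Cauchy's estimate, its Lipschitz constant in $r$ on the half ball is $O(n^{-1/2})$. Its iterates from $0$ converge uniformly in $\omega$, so the fixed point is holomorphic. It is real for real $\omega$. ∎

For real $\omega\in\mathcal O$ and $t_0=0$, let $\mathcal J_n(\omega)$ be the cost in (4) along this fixed point. We now compare it with actual outcomes, in which the constraint $a\ge0$ may bind.

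**Lemma A.4.** *Let $(v,\xi)$ be a policy on $[t_0,1]$ with $\|\xi\|_2<1$. Assume (10) with $v^0=v$, and assume $y_{t_0}\ge U-W_{t_0}[v]+\delta$.*

*(a) If $|\xi|\le1$, the MFNE is unique, is given by the fixed point of Lemma A.3, and has $a\ge c/n$.*

*(b) Let $t_0=0$, $\mathcal E=\{|\xi|>1\}$ and $\xi'=\xi\mathbf 1_{\mathcal E^c}$. Every MFNE of the policy satisfies*

$$J_G\ge\mathcal J_n(v,\xi')+\tfrac14\int_{\mathcal E}|\xi|^2 .$$

*The same inequality holds with $\mathcal J_n(v,\xi)$ on the left, for every real $(v,\xi)$ in any of the domains $\mathcal O$ with $t_0=0$.*

*Proof.* Take any MFNE. Since $w\le W[v]+o(1)$, Lemma A.1(4) gives $y\ge c\kappa$. The infection rate $2\iota a/y\le8/y$ then has bounded integral, so $S\ge c$. Items 1 and 2 of that lemma give $w=W[v]+o(1)$ and $y\le3$. In particular, $d_{t_0}\ge\delta/2$.

As long as $d>0$, equation (13) holds with $r_3=jy$. In it, $A$ is comparable to $n^3$, and $n^2(U-w)+\dot w$ is comparable to $n^2$. Variation of constants gives

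$$c/n\le d_t\le Ce^{-cn^3(t-t_0)}+C/n .$$

Thus $d$ never reaches zero, and these bounds hold throughout. As in Lemma A.3, the residual $r=(2\iota a/y,\ \sigma^2-1-a^2,\ jy)$ has $\|r\|_*\le Cn^{-1/2}$.

Outside $\mathcal E$ we have $\sigma-\iota D/y\ge d/y-2n^{-8}\ge c/n$, so the positive part is inactive there. If $\mathcal E$ is null, then $r$ is the fixed point. Since an MFNE exists, this proves (a).

In general, $r-\mathcal T(r,(v,\xi'))$ vanishes outside $\mathcal E$. By Lemma A.1, it is at most $Cn^{-5}|\xi|^2$ on $\mathcal E$. By contraction, the $\|\cdot\|_*$-distance from $r$ to the fixed point for $(v,\xi')$ is at most $Cn^{-3}\int_{\mathcal E}|\xi|^2$.

The quantities $\int y^{-2}$ and $B_1$ are bounded and holomorphic in $r$, hence uniformly Lipschitz on the half ball. The explicit dependence of $B_1$ on $\xi$ adds at most $Cn^{-8}\int_{\mathcal E}|\xi|^2$. Replacing $\xi$ by $\xi'$ therefore changes the infection and budget costs by $o(1)\int_{\mathcal E}|\xi|^2$, while it saves $\frac12\int_{\mathcal E}|\xi|^2$. This proves the inequality.

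The same argument applies when $r$ is the fixed point for $(v,\xi)$. In that case the bound on $\mathcal E$ follows directly from the formula for $\mathcal T$. ∎

## Appendix B. Proof of Theorem III.1

Fix $k$ as in Lemma III.2. Choose $\delta<e^{-V}/2$ with $W[v^k]\le U-2\delta$, and apply Lemma A.3 with $v^0=v^k$.

**Step 1. A local minimizer.** For small $\rho$, (11) gives $B_1<0$ at all real points of $\mathcal O$. Thus

$$\mathcal J_n=\tfrac12\|v-\bar v\|_2^2+\tfrac12\|\xi\|_2^2+\mathcal C_n,\qquad\mathcal C_n=k\int y^{-2}+6B_1^2 .$$

By (11), the holomorphic functions $\mathcal C_n$ converge uniformly on $\mathcal O$ to $k\int(U-W)^{-2}+g(x_1)$. Their derivatives converge on smaller balls by Cauchy's estimates.

By Lemma III.2, the functionals $\mathcal J_n$ are therefore uniformly strongly convex on a small fixed closed $L^2$ ball $\mathcal N$ about $(v^k,0)$. Their minimizers $\omega^n=(v^n,\xi^n)$ on $\mathcal N$ converge to its center. Lemma A.4(b) gives $|\xi^n|\le1$.

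We have $v^n=\bar v-\nabla_v\mathcal C_n(\omega^n)$. These gradients converge in $(L^1)^*=L^\infty$, so $v^n\to v^k$ uniformly. Thus $\omega^n$ is a policy with interior values. By Lemma A.4(a), it has a unique MFNE, whose actions are interior. Its cost tends to $\min J_k$.

**Step 2. Global optimality.** Suppose that, for a sequence $n\to\infty$, some other outcome with policy $(v,\xi)$ costs at most $\mathcal J_n(\omega^n)$. Pass to a subsequence with $v\rightharpoonup v^\infty$. Lemma A.2 gives

$$J_k(v^\infty)+\tfrac12\limsup\big(\|v-v^\infty\|_2^2+\|\xi\|_2^2\big)\le\min J_k .$$

Hence $(v,\xi)\to(v^k,0)$ strongly, and the policy eventually lies in $\mathcal N$. Lemma A.4(b) and strong convexity force $(v,\xi)=\omega^n$. This policy has only one MFNE, which is a contradiction. This proves (a).

**Step 3. The adjoint equations.** For $t\in[0,\frac13]$, restart the game from the equilibrium state $(p^*_t,B^*_t)$. These data satisfy (10) with $v^0=v^k$, by (11), the bound $d>0$, and Lemma A.1(2). For the restricted policy $\omega^n|_{[t,1]}$, the fixed point is the restriction of the equilibrium residual.

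At any real fixed point, the linearized state equations with $\delta p_t=0$, $\delta B_t=0$ and $\delta u_1=0$ have only the zero solution. Indeed, $\delta u^I=\delta u^R=0$, and the linearized residual solves $\delta r=\partial_r\mathcal T\,\delta r$, so it vanishes.

By the Fredholm alternative, the adjoint equations in (2) then have a unique solution for each prescribed $\psi_t$. Integration by parts shows that the functional

$$\text{(remaining cost at }t)-\psi_t\cdot u_t,\tag{14}$$

evaluated along the fixed point, has gradient $\partial_\omega\mathcal H$. Taking $t=0$ and $\psi_0=0$ shows that $\omega^n$ gives a solution $(X^*,Y^*)$ of (2).

For fixed $n$, the state variation caused by a control variation $h$ is $O(\|h\|_1)$ uniformly in time. Hence

$$\mathcal J_n''(\omega^n)[h,h]=\int\partial^2_{\omega\omega}\mathcal H[h,h]\,dt+O(\|h\|_1^2).$$

Concentrating $h$ near a given time and using coercivity shows that $\partial^2_{\omega\omega}\mathcal H$ is positive definite there. Near this trajectory, $\partial_\theta\mathcal H=0$ therefore defines $\theta$ as a smooth function of $(X,Y)$. This proves (b).

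**Step 4. The tail Hessians.** For $t\in[\frac14,\frac13]$, let $L_t$ be (14) with $\psi_t=\psi^*_t$. Up to a constant, it is the remaining cost plus $q^n_tw_t$, where $q^n_t=-\psi^{S*}_t/4$. The restriction of $\omega^n$ is a critical point of $L_t$.

By (11), the remaining cost and $w_t$ converge with their derivatives, uniformly in $t$. The norm of $\nabla W_t[v^k]$ is bounded away from zero. Comparing the critical point equations of $L_t$ and $L^k_t$ thus gives $q^n_t\to q_t$ uniformly.

So, up to constants, $L_t$ converges with its derivatives to $L^k_t+\frac12\|\xi\|_2^2$. Write $N(h)=\int_t^1h^v$, where $h^v$ is the vaccination component of $h$. Fix $n$ large enough that:

- $L''_{1/3}(\omega^n)$ is coercive;
- $L''_{1/4}(\omega^n)$ is negative in a direction with $N(h)=1$;
- $h\mapsto L_t(\omega^n+h)+N(h)^2$ has Hessian at least $\frac12$ on a ball whose radius is independent of $t$.

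The first two properties come from Lemma III.2. The third follows from $g''\ge-\frac32$, $q_t\ge0$ and the convexity of $W$.

**Step 5. A second solution.** We use an elementary form of the principle that a change of index produces a bifurcation [17]. For small $\zeta>0$, let $h_{t,\zeta}$ minimize

$$L_t(\omega^n+h)+(N(h)-\zeta)^2\tag{15}$$

on the ball from Step 4. Strong convexity gives $\|h_{t,\zeta}\|_2\le4\zeta$, so the minimizer is interior. It yields a critical point of $L_t$ if $N(h_{t,\zeta})=\zeta$.

The number $N(h_{t,\zeta})$ is continuous in $t$. To see this, extend variations by zero to $[\frac14,1]$. By the nondegeneracy in Step 3, the implicit function theorem applies to the shooting map $u_t\mapsto u_1$. States and adjoints therefore depend continuously on $(t,h)\in[\frac14,\frac13]\times L^2$, uniformly in time. These nearby solutions are the fixed points of Lemma A.3, because their residuals remain in the half ball. The gradient of (15) is thus $L^2$-continuous in $(t,h)$, and uniform strong convexity makes its minimizer continuous.

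For fixed $t$, as $\zeta\to0$, the quotient $h_{t,\zeta}/\zeta$ converges to the minimizer $h'_t$ of

$$\tfrac12L_t''(\omega^n)[h,h]+(N(h)-1)^2 .$$

By the first-order condition, the minimum value is $1-N(h'_t)$. By Step 4, this value is negative at $t=\frac14$ and positive at $t=\frac13$. Hence, for all small $\zeta>0$,

$$N(h_{1/4,\zeta})>\zeta>N(h_{1/3,\zeta}).$$

So $N(h_{t,\zeta})=\zeta$ for some $t\in(\frac14,\frac13)$. This gives a critical point of $L_t$ different from $\omega^n$, and hence a second solution $(X,Y)$ of (2) on $[t,1]$ with $X_t=X^*_t$.

As $\zeta\to0$, these solutions converge uniformly to $(X^*,Y^*)$, by the continuity above and compactness of $[\frac14,\frac13]$. By Step 3 their controls also converge uniformly, so they are regular for small $\zeta$. Finally, $Y_t\ne Y_t^*$, since otherwise uniqueness for the initial value problem would make the two solutions equal. This proves (c). ∎

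## Appendix C. Proof of Theorem III.3

**Step 1. Choice of parameters.** Total spending is at most $2+\int vS\le3$, so the budget penalty vanishes. Put $U_0=W_0[V]=(1-e^{-V})/V$. Since $W_\tau[V]<U_0$, we can choose $\bar v<V$ close to $V$, and then $\delta>0$, such that

$$W_\tau[V]+3\delta\le W_\tau[\bar v]\le U_0-3\delta,\qquad(1-\tau)(V-\bar v)^2\ge7\delta .$$

The only $[0,V]$-valued path with $W_0[v]\le U_0$ is $v\equiv V$. By weak compactness, there is $U\in(U_0,1/V)$ such that

$$W_0[v]\le U\ \Longrightarrow\ W_\tau[v]\le W_\tau[\bar v]-2\delta\ \text{ and }\ \int_\tau^1(v-\bar v)^2\ge6\delta .\tag{16}$$

Under the recommended policy $(\bar\lambda,\bar v)$ we have $w\le W[\bar v]$. By Lemma A.1(4), any of its MFNEs on $[\tau,1]$ with $y_\tau\ge\delta$ has remaining cost $k\int_\tau^1y^{-2}\le C_0k$, where $C_0$ is independent of $k$ and $n$. Set $k=\min\{1,\delta/C_0\}$ and $\nu=\delta$.

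**Step 2. Committed outcomes.** Since $W[V]\le U_0<U$, Lemmas A.3 and A.4 apply to $(\bar\lambda,V)$, with a smaller constant in place of $\delta$. Its MFNE is unique, and $J^\circ$ has a finite positive limit. Lemma A.2 now gives (a).

**Step 3. Credible outcomes exist.** Take any outcome of the recommended policy on $[0,1]$. Its cost is $K^p\int(p^I)^2\le K^p$. Near $\tau$ we have $D\ge2\delta$, so Lemma A.1(3) gives $y_\tau\ge\delta$. By Step 1, the remaining cost is at most $\nu$. All costs are nonnegative, so this outcome is $\nu$-credible.

**Step 4. Avoiding a mass outbreak requires $W_0\le U$.** Suppose that (b) fails. Then, along a sequence $n\to\infty$, there are $\nu$-credible outcomes with $J_G\le K^p$ and $\mathcal A<1-\varepsilon$. The cost bound gives $\|\xi\|_2\le n^3$, so Lemma A.1 applies.

The functions $w$ are equi-Lipschitz and the functions $S$ are monotone. Pass to a subsequence such that $v\rightharpoonup v^\infty$, $w\to w^\infty$ uniformly, and $S\to S^\infty$ pointwise. For every $t$,

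$$\varepsilon<S_1+\int_0^1vS\le S_t+Vt .$$

Hence $t_c=\sup\{t:S^\infty_t>0\}$ is positive. By Lemma A.1(1), $a\to0$ in $L^2(0,t)$ for each $t<t_c$. On $[0,t_c)$ we obtain

$$-\dot w^\infty=1-v^\infty w^\infty\ge1-VU>0 .$$

Since $w^\infty_0\le U$, it follows that $w^\infty_{t_c}<U$.

Suppose $t_c<1$. Then $D$ is bounded below near $t_c$, uniformly for large $n$. Whenever $a>0$ we have $\iota/y\le2/D$, so the infection rate $2\iota a/y\le8/D$ is bounded there. This makes $S^\infty$ positive beyond $t_c$, a contradiction.

Therefore $t_c=1$ and $w^\infty=W[v^\infty]$. In particular, $S^\infty_\tau>0$, and (16) applies to $v^\infty$.

**Step 5. A profitable revision.** By (16) and weak lower semicontinuity, the remaining cost of these outcomes at $\tau$ is at least $3\delta-o(1)$. Items 2 and 3 of Lemma A.1 give

$$2\ge y_\tau\ge U-W_\tau[v^\infty]-o(1)\ge U-W_\tau[\bar v]+\delta .$$

Lemma A.4(a), with a smaller constant if necessary, shows that the recommended policy has a unique MFNE from this state. By Step 1, its remaining cost is at most $\delta$. Switching to it saves at least $2\delta-o(1)>\nu$, which contradicts credibility. This proves (b).

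Finally, $K^p\to\infty$ while $J^\circ$ stays bounded. A $\nu$-credible outcome with $J_G\le J^\circ/\varepsilon$ would therefore have $\mathcal A\le\varepsilon$ by (a) and $\mathcal A\ge1-\varepsilon$ by (b). This is impossible for $\varepsilon<\frac12$, which proves (c). ∎
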